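# Short Proofs of Self-Normalized Exponential Inequalities for Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of Wang's extension of Delyon's inequality for square integrable martingales, for all admissible weights. The maximal inequality is obtained as a case of the fixed-time exponential bound, without a change of measure or Ville's inequality. This part streamlines a classical argument. The main simplification concerns Wang's self-normalized tail bound, which holds on the event that the normalizer is at least a given fraction of the standard deviation. We derive it from a union bound and Chebyshev's inequality, and improve its exponent from $x^2/6$ to $x^2/2$ at the cost of a polynomial factor.

**Keywords** martingales; Delyon's inequality; maximal inequalities; self-normalization

**MR(2010) Subject Classification** 60E15; 60G42

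## 1. Introduction

Fix a filtration $\mathcal F_0\subseteq\cdots\subseteq\mathcal F_n$ and real random variables $\xi_1,\dots,\xi_n$ such that $\xi_i$ is $\mathcal F_i$-measurable, $\mathbb E\xi_i^2<\infty$ and $\mathbb E[\xi_i|\mathcal F_{i-1}]=0$. For $0\le k\le n$, write

$$S_k=\sum_{i=1}^k\xi_i,\qquad [S]_k=\sum_{i=1}^k\xi_i^2,\qquad \langle S\rangle_k=\sum_{i=1}^k\mathbb E[\xi_i^2|\mathcal F_{i-1}].$$

Given weights $p,p'>0$, put $W_k=p[S]_k+p'\langle S\rangle_k$. The inequality

$$\mathbb P(S_n\ge x,\ W_n\le v^2)\le\exp\Big\{-\frac{x^2}{2v^2}\Big\},\qquad x,v>0,\tag{1.1}$$

is due to Bercu and Touati [1] for $p=p'=1$, and to Delyon [2] for $(p,p')=(\frac13,\frac23)$. Bercu and Touati [3] later found an explicit $p'$ for each $p>\frac18$.

Wang [4] proved a maximal form of (1.1) for every pair satisfying (2.1) below, using the change of measure of Fan, Grama and Liu [5]. For the same pairs, Wang also showed that

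$$\mathbb P\Big(\frac{|S_n|}{\sqrt{W_n}}\ge x,\ W_n\ge b^2\,\mathbb ES_n^2\Big)\le C|\ln b|\exp\Big\{-\frac{x^2}{6}\Big\},\qquad x\ge0,\ 0<b\le\tfrac12,\tag{1.2}$$

with an absolute constant $C$. That proof combines the peeling method of Liptser and Spokoiny [6] with a theorem of de la Peña and Pang [7].

In this paper, we prove all the theorems of [4, Section 2] at full strength. Beyond (2.1) and the basic properties of conditional expectation, we use only the inequalities of Markov and Hölder. The gain differs between the two principal results.

For the maximal inequality, which is the main theorem of [4], our proof is much shorter than the original. However, the shortest route previously available is to apply Ville's inequality [8] to an exponential supermartingale, as in Howard et al. [9]. Compared with that route, we save only the appeal to Ville's inequality or optional stopping. The one-step estimate is that of [1–4], and freezing a martingale at its first crossing is a classical device, used for instance by Freedman [10]. For this theorem we have not found a proof that is simpler in substance than the supermartingale argument.

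For (1.2), the saving is substantial. We keep the geometric slicing of [6], but each slice is handled directly by (1.1), and all large values of $W_n$ are removed at once by Chebyshev's inequality. Neither the theorem of [7] nor a separate peeling lemma is needed, and the resulting bound is stronger. We have not seen this proof of (1.2) elsewhere, although its ingredients are standard.

Section 2 contains the statements and Section 3 the proofs.

## 2. Main results

For $p>0$, define

$$f(y)=\frac{2}{y^2}\big(e^{y-py^2/2}-1-y\big)\quad(y\ne0),\qquad f(0)=1-p,\qquad q=\sup_{y\in\mathbb R}f(y).$$

The function $f$ is continuous, tends to $0$ at $\pm\infty$ and is positive at $-1$, so $0<q<\infty$. The condition $p'\ge q$ says exactly that

$$\exp\Big\{y-\frac p2y^2\Big\}\le1+y+\frac{p'}2y^2\qquad\text{for all }y\in\mathbb R.\tag{2.1}$$

Delyon's pair $(\frac13,\frac23)$ satisfies (2.1). Indeed, $\ln(1+y+y^2/3)-y+y^2/6$ vanishes at $0$, and its derivative $y^3/(9+9y+3y^2)$ has the sign of $y$.

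We begin with the main theorem of Wang [4, Theorem 2.1].

**Theorem 2.1** *Suppose that $p>0$ and $p'\ge q$. Then*

$$\mathbb E\exp\Big\{tS_n-\frac{t^2}2W_n\Big\}\le1,\qquad t\in\mathbb R,\tag{2.2}$$

*and*

$$\mathbb P\big(S_k\ge x\text{ and }W_k\le v^2\text{ for some }1\le k\le n\big)\le\exp\Big\{-\frac{x^2}{2v^2}\Big\},\qquad x,v>0.\tag{2.3}$$

*The same bound holds for $\mathbb P(\max_{1\le k\le n}S_k\ge x,\ W_n\le v^2)$.*

**Remark 2.2** The condition $p'\ge q$ cannot be weakened in (2.2). Take $n=t=1$ with $\mathcal F_0$ trivial. Let $\xi_1=y$ with probability $\varepsilon$, and $\xi_1=-\varepsilon y/(1-\varepsilon)$ otherwise. As $\varepsilon\downarrow0$, the left side of (2.2) equals

$$1+\frac{\varepsilon y^2}{2}\big(f(y)-p'\big)+O(\varepsilon^2).$$

Hence (2.2) holds for all square integrable martingales starting at $0$ if and only if (2.1) holds.

The ratio inequalities of [4] are all instances of the next statement. Its proof condenses the method of Bercu and Touati [1, 3].

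**Theorem 2.3** *Suppose that $p>0$ and $p'\ge q$, and let $U$ be any nonnegative random variable. For all $x,y,c>0$,*

$$\mathbb P(S_n\ge xU,\ 2U\ge W_n+y)\le\exp\Big\{-\frac{x^2y}2\Big\}\tag{2.4}$$

*and*

$$\mathbb P(S_n\ge xU,\ W_n\le cU)\le\inf_{l>1}\Big(\mathbb E\exp\Big\{-\frac{(l-1)x^2}{2c}U\Big\}\Big)^{1/l}.\tag{2.5}$$

*Both bounds remain true with $-S_n$ in place of $S_n$.*

The choices

$$(U,c)=(W_n,\,1),\qquad([S]_n,\,(1+y)p),\qquad(\langle S\rangle_n,\,(1+y)p')$$

give Theorem 2.2, Theorem 2.3 and Remark 2.4 of [4], respectively.

Our last result contains [4, Theorem 2.5], with an explicit constant.

**Theorem 2.4** *Suppose that $p>0$, $p'\ge q$, $s_n^2:=\mathbb ES_n^2>0$ and $0<b\le\frac12$. Let*

$$B_x=\big\{|S_n|\ge x\sqrt{W_n},\ W_n\ge b^2s_n^2\big\}.$$

*Then*

$$\mathbb P(B_x)\le18\,|\ln b|\exp\Big\{-\frac{x^2}6\Big\},\qquad x\ge0,\tag{2.6}$$

*and*

$$\mathbb P(B_x)\le5x^2\big(x^2+4|\ln b|\big)\exp\Big\{-\frac{x^2}2\Big\},\qquad x\ge1.\tag{2.7}$$

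*If $p'\langle S\rangle_n\ge b^2s_n^2$ a.s., these bounds apply to $\mathbb P(|S_n|\ge x\sqrt{W_n})$.*

The factor $\frac12$ in the exponent of (2.7) cannot be increased in general. For Delyon's pair and independent symmetric signs $\xi_i$, we have $W_n=s_n^2=n$. So $\mathbb P(B_x)$ tends, as $n\to\infty$, to the two-sided standard normal tail at $x$.

## 3. Proofs of theorems

Throughout, $V_k(t)=\exp\{tS_k-\frac{t^2}2W_k\}$. Replacing every $\xi_i$ by $-\xi_i$ leaves $W$ unchanged, so each bound for $S$ also holds for $-S$.

**Proof of Theorem 2.1** Put $u_k=\frac{p'}2t^2\,\mathbb E[\xi_k^2|\mathcal F_{k-1}]$. By (2.1) with $y=t\xi_k$,

$$\mathbb E[V_k(t)|\mathcal F_{k-1}]=V_{k-1}(t)\,e^{-u_k}\,\mathbb E\big[e^{t\xi_k-pt^2\xi_k^2/2}\big|\mathcal F_{k-1}\big]\le V_{k-1}(t)\,e^{-u_k}(1+u_k)\le V_{k-1}(t).$$

Since $V_0(t)=1$, this gives (2.2).

Let $A_k$ be the event that $S_j\ge x$ and $W_j\le v^2$ for some $1\le j\le k$, with $A_0=\emptyset$. As $A_{k-1}\in\mathcal F_{k-1}$, the variables $\xi_k\mathbf 1_{A_{k-1}^c}$ are square integrable martingale differences, and their conditional variances are $\mathbf 1_{A_{k-1}^c}\mathbb E[\xi_k^2|\mathcal F_{k-1}]$. On $A_n$, the terminal values of $S$ and $W$ for this new sequence are $S_j$ and $W_j$, where $j$ is the first index with $S_j\ge x$ and $W_j\le v^2$. Applying (2.2) to the new sequence with $t=x/v^2$, we get

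$$1\ge\mathbb P(A_n)\exp\Big\{tx-\frac{t^2v^2}2\Big\}=\mathbb P(A_n)\exp\Big\{\frac{x^2}{2v^2}\Big\},$$

which is (2.3). The final assertion holds because $W_k\le W_n$. □

**Proof of Theorem 2.3** On the event in (2.4), we have

$$V_n(x)\ge e^{x^2(2U-W_n)/2}\ge e^{x^2y/2},$$

so (2.4) follows from (2.2) and Markov's inequality.

Let $D$ be the event in (2.5), and put $Z=x^2U/(2c)$. On $D$ we have $V_n(x/c)\ge e^Z$. Hence, for $l>1$,

$$\mathbf 1_D\le V_n(x/c)^{1-1/l}\,\big(e^{-(l-1)Z}\big)^{1/l}.$$

Hölder's inequality and (2.2) now give (2.5). □

**Proof of Theorem 2.4** Put $L=|\ln b|$, so that $L\ge\ln2>\frac23$. For $x<1$ the right side of (2.6) exceeds $1$, so assume $x\ge1$.

Fix $a>1$ and an integer $N\ge1$, and let $r_j=a^jb^2s_n^2$. On $B_x$, one of the following occurs.

- For some $0\le j<N$, we have $r_j\le W_n<r_{j+1}$. Then $|S_n|\ge x\sqrt{r_j}$ and $W_n\le ar_j$. By (2.3) for $S$ and $-S$, this has probability at most $2e^{-x^2/(2a)}$ for each $j$.
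- We have $W_n\ge r_N$. Then $S_n^2\ge r_N$, which has probability at most $s_n^2/r_N$ by Chebyshev's inequality.

Therefore

$$\mathbb P(B_x)\le2Ne^{-x^2/(2a)}+a^{-N}e^{2L}.\tag{3.1}$$

It remains to choose $a$ and $N$.

For (2.6), take $a=2$ and $N=\lceil3L+x^2/2\rceil$. Since $\ln2>\frac23$, we have $2^{-N}e^{2L}\le e^{-x^2/4}$. Using also $1\le\frac32L$, we obtain

$$\mathbb P(B_x)\le(6L+x^2+3)\,e^{-x^2/4}\le18L\Big(1+\frac{x^2}{12}\Big)e^{-x^2/4}\le18L\,e^{-x^2/6}.$$

For (2.7), take $a=1+x^{-2}$ and $N=\lceil m\rceil$, where $m=x^2(x^2+4L)>3$. Then $x^2/a\ge x^2-1$. Also $\ln a\ge1/(2x^2)$, so $a^{-N}e^{2L}\le e^{-x^2/2}$. Thus (3.1) gives

$$\mathbb P(B_x)\le\big(2\sqrt e\,(m+1)+1\big)e^{-x^2/2}\le5m\,e^{-x^2/2}.$$

The final assertion holds because $W_n\ge p'\langle S\rangle_n$. □
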